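# CONVERGENCE OF THE FULLY DISCRETE SPLIT-OPERATOR MONOTONIC SCHEMES WITHOUT PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-discretized monotonic schemes of quantum control converge when the $L^2$-norm of the field is penalized (Salomon [*ESAIM: M2AN* (2007) 77–93]). In practice they are mostly run without this penalization, and the iterates were then only known either to converge or to tend to infinity. We exclude the second possibility for the split-operator discretization when the dipole operator has finite spectrum, as it does after discretization in space. The implicit schemes with arbitrary gains, and the explicit ones under a step condition, converge to a critical point from every initial field, along a path whose length is bounded independently of that field. The proof rests on a general theorem: if a function is the composition of a linear map with a real analytic function on a torus, then its gradient trajectories have uniformly bounded length. We also give examples of divergence for the unsplit propagator, for a dipole with continuous spectrum, and in continuous time.

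**Mathematics Subject Classification.** 49M05, 65K10, 81Q93, 03C64.

*Keywords and phrases.* Quantum control, monotonic schemes, Krotov's method, quasi-periodic functions, o-minimal structures.

## INTRODUCTION

The algorithms of Tannor, Kazakov and Orlov [17] and of Zhu and Rabitz [19], unified by Maday and Turinici [11], are standard tools for computing control fields for quantum systems. Each iteration increases the cost functional, and Maday, Salomon and Turinici [12] found time discretizations that retain this property. Monotonicity makes the values of the functional converge, but not necessarily the fields. Salomon [15] proved the convergence of the discrete fields by means of the Łojasiewicz inequality; see [3] for continuous time. His proof starts from a bound on the iterates which is inversely proportional to the weight of the penalization. This paper deals with the case where that weight is zero.

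The state of the system is a unit vector $\psi$ in a complex Hilbert space $\mathcal H$. Under a real field $\varepsilon(t)$ it obeys

$$i\partial_t\psi=(H_0+V-\mu\varepsilon)\psi,\qquad \psi(0)=\psi_{init}, \tag{1}$$

where $H_0$, $V$, $\mu$ are self-adjoint and $\mu$ is bounded. Given a bounded operator $O\ge 0$, one seeks to maximize

$$\langle\psi(T)|O|\psi(T)\rangle-\alpha\int_0^T\varepsilon^2(t)\,dt .$$

With two gains $\beta,\gamma\geq0$, the monotonic schemes are

$$\tilde\varepsilon^k=\varepsilon^k-\gamma\big(\alpha\varepsilon^k+\operatorname{Im}\langle\chi^k|\mu|\psi^k\rangle\big),\qquad 
\varepsilon^{k+1}=\tilde\varepsilon^k-\beta\big(\alpha\tilde\varepsilon^k+\operatorname{Im}\langle\chi^k|\mu|\psi^{k+1}\rangle\big). \tag{2}$$

Here $\psi^k$ solves (1) with the field $\varepsilon^k$, and $\chi^k$ solves the same equation with the field $\tilde\varepsilon^k$ and the final value $O\psi^k(T)$. The parameters of [11, 15] are $\delta=\alpha\beta$ and $\eta=\alpha\gamma$.

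When $\alpha>0$, a nonzero field that maximizes $\langle\psi(T)|O|\psi(T)\rangle$ is never a fixed point of (2). Since the work of Palao and Kosloff [14] it has become customary to take $\alpha=0$; with $\gamma=0$, this is Krotov's method as implemented for instance in [7]. The bound on the iterates is then lost. Schirmer and de Fouquieres [16] showed that the unpenalized discrete iterates either converge to a critical point or diverge to infinity. This is the alternative of Absil, Mahony and Andrews [1] for analytic costs. The same alternative appears in the recent convergence theorem of Wiedmann *et al.* [18] for variational quantum algorithms, who point out that they cannot exclude escape to infinity.

We prove that no escape occurs if (1) is discretized by operator splitting and $\mu$ has finite spectrum. The implicit schemes, and the explicit ones under condition (9) below, satisfy

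$$\sum_{k\ge0}|\varepsilon^{k+1}-\varepsilon^k|\le C,$$

where $C$ depends neither on the initial field nor on $H_0$, $V$, $\psi_{init}$ (Theorem 4.1). The limit is a critical point. We do not claim that it is a maximizer, and our constant $C$ is not explicit.

The splitting turns the cost into a trigonometric polynomial in the values of the field. If the spectral gaps of $\mu$ are commensurate, this polynomial is periodic, and the classical theory applies on a compact torus. In general it is only quasi-periodic, and the Łojasiewicz inequality is then not uniform near a level set. For example, $\cos x+\cos\sqrt2x$ has critical values that accumulate at $2$. The length estimates of Łojasiewicz [10], Kurdyka [9], D'Acunto and Kurdyka [4] and Josz [8] all assume that the trajectories are bounded, which is the point at issue.

Theorem 3.5 removes this assumption for every function that is the composition of a linear map with an analytic function on a torus. To our knowledge it is new even for the gradient flow of a trigonometric polynomial. It also excludes escape for gradient descent, with a small enough fixed step, on every finite-dimensional product-of-exponentials circuit (Corollary 4.3). The local part of the proof is the talweg method of [4, 9]. The global part combines Birkhoff recurrence with a theorem of Marker and Steinhorn [13].

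Section 1 describes the discrete problem, and Section 2 defines the schemes and gives their basic estimates. The theorem on quasi-periodic functions is proved in Section 3, which can be read independently. Convergence follows in Section 4 and its rate in Section 5. The appendix contains three examples of divergence.

## 1. THE DISCRETE PROBLEM

Let $N\Delta T=T$. A discrete field is a vector $\varepsilon=(\varepsilon_j)_{0\le j\le N-1}\in\mathbb R^N$. We write $|\cdot|$ for the Euclidean norm, $\nabla$ for the corresponding gradient, and $\|\cdot\|_*$ for the operator norm. As in [15], the state is propagated by Strang's formula:

$$\psi^\varepsilon_{j+1}=S(\varepsilon_j)\psi_j^\varepsilon,\qquad \psi_0^\varepsilon=\psi_{init},\qquad 
S(x)=e^{\frac{H_0\Delta T}{2i}}\,e^{\frac{V-\mu x}{i}\Delta T}\,e^{\frac{H_0\Delta T}{2i}} .$$

The splitting is understood to be such that $V$ and $\mu$ commute. This holds for multiplication operators, on a domain or on a grid, and it can always be arranged by including $V$ in $H_0$. Hence

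$$S(x)=W'e^{ix\Delta T\mu}W, \tag{3}$$

with unitary operators $W,W'$ that do not depend on $x$. The cost functional is

$$J_{\Delta T}(\varepsilon)=\langle\psi_N^\varepsilon|O|\psi_N^\varepsilon\rangle .$$

Except in the appendix, we assume:

**(H)** *The spectrum $\operatorname{Sp}\mu$ is finite.*

This is automatic when $\dim\mathcal H<\infty$.

**Lemma 1.1.** *The function $J_{\Delta T}$ is a real linear combination of the functions $\cos(\omega\cdot\varepsilon)$ and $\sin(\omega\cdot\varepsilon)$, where $\omega$ ranges over the finite set $\Delta T\,(\operatorname{Sp}\mu-\operatorname{Sp}\mu)^N$.*

*Proof.* Inserting the spectral decomposition of $\mu$ in (3) gives $\psi_N^\varepsilon=\sum_{\nu\in(\operatorname{Sp}\mu)^N}e^{i\Delta T\,\nu\cdot\varepsilon}v_\nu$, with vectors $v_\nu$ independent of $\varepsilon$. □

For a given field $\varepsilon$, put $\Phi^\varepsilon(\varepsilon')=2\operatorname{Re}\langle O\psi_N^\varepsilon|\psi_N^{\varepsilon'}\rangle$. Expanding the quadratic form and using $O\ge0$, we get

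$$J_{\Delta T}(\varepsilon')-J_{\Delta T}(\varepsilon)\ge\Phi^\varepsilon(\varepsilon')-\Phi^\varepsilon(\varepsilon),\qquad \nabla\Phi^\varepsilon(\varepsilon)=\nabla J_{\Delta T}(\varepsilon). \tag{4}$$

By (3), the first partial derivatives of $\Phi^\varepsilon$ are bounded by $2\Delta T\|\mu\|_*\|O\|_*$. The second ones satisfy, on all of $\mathbb R^N$,

$$|\partial_j\partial_l\Phi^\varepsilon|\le L,\qquad|\partial_j\partial_lJ_{\Delta T}|\le2L,\qquad L:=2\Delta T^2\|\mu\|_*^2\|O\|_* . \tag{5}$$

## 2. DISCRETE MONOTONIC SCHEMES WITHOUT PENALIZATION

### 2.1. The implicit and explicit schemes

Given two vectors $\chi,\psi$, let $g(x)=2\operatorname{Re}\langle\chi|S(x)|\psi\rangle$. An *update* of $x\in\mathbb R$ with gain $\kappa\ge0$, relative to $(\chi,\psi)$, is a number $x+h$ such that

$$h=\frac{\kappa}{2\Delta T}\int_0^1g'(x+th)\,dt\quad\text{(implicit)},\qquad\text{or}\qquad h=\frac\kappa{2\Delta T}\,g'(x)\quad\text{(explicit)}. \tag{6}$$

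The implicit equation has a solution, because its right-hand side is bounded and continuous in $h$. If it has several, any of them may be chosen.

Fix $\beta,\gamma\ge0$ with $\kappa_0:=\max(\beta,\gamma)>0$. Given $\varepsilon^k$ and its states $\psi^k_j$, set $\chi_N^k=O\psi_N^k$. For $j=N-1,\dots,0$, let

$$\tilde\varepsilon_j^k=\text{an update of }\varepsilon_j^k\text{ with gain }\gamma\text{, relative to }(\chi^k_{j+1},\psi^k_j),\qquad \chi_j^k=S(\tilde\varepsilon_j^k)^*\chi_{j+1}^k. \tag{7}$$

Then set $\psi_0^{k+1}=\psi_{init}$. For $j=0,\dots,N-1$, let

$$\varepsilon_j^{k+1}=\text{an update of }\tilde\varepsilon_j^k\text{ with gain }\beta\text{, relative to }(\chi^k_{j+1},\psi^{k+1}_j),\qquad \psi_{j+1}^{k+1}=S(\varepsilon_j^{k+1})\psi_j^{k+1}. \tag{8}$$

The implicit version is the scheme of [15, Section 3.1], written with $\delta=\alpha\beta$ and $\eta=\alpha\gamma$ and taken at $\alpha=0$. The explicit version is the direct discretization of (2) at $\alpha=0$. In the explicit case only, we require

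$$\kappa_0\,\Delta T\,\|\mu\|_*^2\|O\|_*<2. \tag{9}$$

### 2.2. Monotonicity and control of the gradient

The following estimates are the analogues of equation (21) and Lemma 3.4 of [15]. We write $d_k=|\varepsilon^{k+1}-\varepsilon^k|$.

**Lemma 2.1.** *There are $a,b,R>0$, depending only on $N$, $\Delta T$, $\beta$, $\gamma$, $\|\mu\|_*$ and $\|O\|_*$, such that for all $k$*

$$d_k\le R,\qquad J_{\Delta T}(\varepsilon^{k+1})-J_{\Delta T}(\varepsilon^k)\ge a\,d_k^2,\qquad|\nabla J_{\Delta T}(\varepsilon^k)|\le b\,d_k. \tag{10}$$

*Proof.* The sweeps (7)–(8) lead from $\varepsilon^k$ to $\varepsilon^{k+1}$ through $2N$ changes of a single coordinate. In each of them, $g$ is the restriction of $\Phi^{\varepsilon^k}$ to the corresponding coordinate line through the current field. Hence $|h|\le\kappa\|\mu\|_*\|O\|_*$, which gives the first inequality, and $|g''|\le L$.

Suppose $\kappa>0$. An implicit update satisfies $g(x+h)-g(x)=2\Delta Th^2/\kappa$. An explicit one satisfies $g(x+h)-g(x)\ge(2\Delta T/\kappa-L/2)h^2$. Thus every update increases $\Phi^{\varepsilon^k}$ by at least $2ah^2$, where $a=\Delta T/\kappa_0$ in the implicit case and $a=\Delta T/\kappa_0-L/4$ in the explicit case. The latter number is positive by (9).

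Put $\ell_k=|\tilde\varepsilon^k-\varepsilon^k|+|\varepsilon^{k+1}-\tilde\varepsilon^k|$, so that $d_k\le\ell_k$. Summing over the updates and using (4), we obtain

$$J_{\Delta T}(\varepsilon^{k+1})-J_{\Delta T}(\varepsilon^k)\ge a\,\ell_k^2, \tag{11}$$

and the second inequality follows.

In a sweep with gain $\kappa_0$, (6) gives $|g'(x)|\le(2\Delta T/\kappa_0+L)|h|$. When the $j$-th coordinate is updated, $g'(x)$ is the value of $\partial_j\Phi^{\varepsilon^k}$ at a field within distance $\ell_k$ of $\varepsilon^k$. By (4) and (5),

$$|\nabla J_{\Delta T}(\varepsilon^k)|\le b_0\ell_k,\qquad b_0=\sqrt N\Big(\frac{2\Delta T}{\kappa_0}+(N+1)L\Big).$$

Finally, (11) and Taylor's formula give $a\ell_k^2\le b_0\ell_kd_k+NLd_k^2\le(b_0+NL)\ell_kd_k$. The third inequality therefore holds with $b=b_0(b_0+NL)/a$. □

## 3. ASCENT SEQUENCES OF QUASI-PERIODIC FUNCTIONS

Let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, let $A$ be any real $m\times N$ matrix, and let $\Sigma$ be a closed cube in some Euclidean space, possibly reduced to a point. Let $F$ be real analytic in a neighborhood of $\Sigma\times\mathbb T^m$. We study the functions

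$$f_s(x)=F(s,Ax),\qquad f_{s,p}(x)=F(s,p+Ax),\qquad x\in\mathbb R^N,\ s\in\Sigma,\ p\in\mathbb T^m. \tag{12}$$

No arithmetic condition is imposed on $A$. The following notion is a two-sided form of the descent condition of [1].

**Definition 3.1.** Let $\sigma,R>0$. A finite or infinite sequence $(x_k)$ is a *$(\sigma,R)$-ascent sequence* of $f$ if, whenever $x_{k+1}\ne x_k$, we have $|x_{k+1}-x_k|\le R$, $f(x_{k+1})>f(x_k)$, and

$$f(x_{k+1})-f(x_k)\ge\sigma\,|x_{k+1}-x_k|\,\max\big(|\nabla f(x_k)|,|\nabla f(x_{k+1})|\big). \tag{13}$$

Its *length* is $\sum_k|x_{k+1}-x_k|$.

### 3.1. Definable sets

The word *definable* refers to the o-minimal structure $\mathbb R_{\rm an}$, whose definable sets are the globally subanalytic sets [6]. A family of sets $(D_t)$ is definable if $\{(t,\xi):\xi\in D_t\}$ is. Any set described by a first-order formula in terms of definable sets is definable.

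We identify $\mathbb T^m$ with a product of unit circles in $\mathbb R^{2m}$, so that its group law is definable. For every closed ball $B\subset\mathbb R^N$, the map $(s,p,x)\mapsto f_{s,p}(x)$ and its gradient in $x$ are definable on $\Sigma\times\mathbb T^m\times B$. The function $f_s$ is in general not definable on the whole of $\mathbb R^N$.

We use four standard facts, which can be found in [5, Chapters 3, 4, 6 and 7].

- *Monotonicity.* After removal of finitely many points, the domain of a definable function of one variable is a finite union of open intervals, on each of which the function is $C^1$ and either constant or strictly monotone.
- *Uniform finiteness.* In a definable family of finite sets, the cardinalities are bounded.
- *Choice.* A definable family of nonempty sets has a definable selection.
- *Frontier.* If $Z$ is definable and nonempty, then $\partial Z:=\overline Z\setminus Z$ is definable and $\dim\partial Z<\dim Z$. Here $\dim\emptyset=-\infty$, and the dimension of a finite union is the largest of the dimensions.

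We also need the following result.

**Theorem 3.2** (Marker and Steinhorn [13]). *Let $(D_t)$ be a definable family of subsets of a Euclidean space, $(t_n)_{n\in\mathbb N}$ any sequence of parameters, and $\mathcal U$ a non-principal ultrafilter on $\mathbb N$. Then the set*

$$D=\big\{\xi:\ \{n:\xi\in D_{t_n}\}\in\mathcal U\big\}$$

*is definable.*

This is the theorem that all types over an o-minimal expansion of the real field are definable, applied to the type of $(t_n)$ in the ultrapower. Note that $D$ contains every point that belongs to $D_{t_n}$ for all large $n$, and no point that belongs to only finitely many of these sets.

### 3.2. A local estimate

We attach to each function $f_{s,p}$ a bounded number of values, one of which must be crossed by any ascent sequence that travels a unit distance in a given ball. The proof follows the talweg method [4, 9]. What matters for the sequel is that these values are definable in $(s,p)$.

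**Lemma 3.3.** *Let $B\subset\mathbb R^N$ be a closed ball and let $\sigma,R>0$. There are definable functions $c_1,\dots,c_K:\Sigma\times\mathbb T^m\to\mathbb R$ with the following property. If $x_0,\dots,x_n\in B$ is a $(\sigma,R)$-ascent sequence of $f_{s,p}$ of length at least $1$, then for some $i$*

$$f_{s,p}(x_0)\le c_i(s,p)\le f_{s,p}(x_n).$$

*Proof.* Write $t=(s,p)$. For $r$ in the compact interval $f_t(B)$, let

$$\lambda_t(r)=\min\{|\nabla f_t(x)|:\ x\in B,\ f_t(x)=r\},$$

and choose a minimizer $w_t(r)$, definably in $(t,r)$. Partition $\mathbb R^N$ into half-open cubes of side $\sigma/(2N)$. Only finitely many of them meet $B$.

Call $r\in f_t(B)$ *regular* if it lies in an open interval, contained in $f_t(B)$, on which:

1. $w_t$ is $C^1$ and stays in one cube;
2. $\lambda_t$ and each coordinate of $w_t$ are each constant or strictly monotone.

Let $E_t$ be the set of the other points of $f_t(B)$. The family $(E_t)$ is definable. Each $E_t$ is finite by the monotonicity theorem, and it contains the endpoints of $f_t(B)$. By uniform finiteness, the sets $E_t$ have at most $K$ elements, for some $K$. Let $c_i(t)$ be the $i$-th smallest element of $E_t$, the largest one being repeated if necessary. These functions are definable.

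Put $r_k=f_t(x_k)$, and suppose that $I=[r_0,r_n]$ does not meet $E_t$. Since $I$ is connected, properties 1 and 2 hold on all of $I$. Each coordinate of $w_t$ thus has total variation at most $\sigma/(2N)$ on $I$. Differentiating the identity $f_t(w_t(r))=r$ gives $1\le\lambda_t(r)|w_t'(r)|$. Hence $\lambda_t>0$ on $I$, and

$$\int_I\frac{dr}{\lambda_t(r)}\le\int_I|w_t'(r)|\,dr\le\frac\sigma2 .$$

Since $\lambda_t$ is monotone on $I$, for $r\in[r_k,r_{k+1}]$ we have

$$\lambda_t(r)\le\max\big(\lambda_t(r_k),\lambda_t(r_{k+1})\big)\le\max\big(|\nabla f_t(x_k)|,|\nabla f_t(x_{k+1})|\big).$$

Together with (13), this gives

$$\sigma|x_{k+1}-x_k|\le\int_{r_k}^{r_{k+1}}\frac{dr}{\lambda_t(r)} .$$

Summing over $k$, we find that the length is at most $1/2$, a contradiction. □

### 3.3. A recurrence argument

We now show that a definable function cannot increase strictly for long along a walk on the torus whose steps belong to a fixed finite set. No continuity of the function is assumed.

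Let $c_1,\dots,c_K:\Sigma\times\mathbb T^m\to\mathbb R$ be definable, let $\Gamma\subset\mathbb T^m$ be finite and nonempty, and put $X=\mathbb T^m\times\{1,\dots,K\}$. A *chain* is a sequence $\xi_j=(p_j,i_j)\in X$, indexed by an interval of $\mathbb Z$, such that $p_{j+1}-p_j\in\Gamma$. A finite chain is *increasing* if there is $(s,q)\in\Sigma\times\mathbb T^m$ for which

$$j\longmapsto c_{i_j}(s,q+p_j)$$

is strictly increasing. Because $q$ is free, this property depends only on the labels $i_j$ and the steps $p_{j+1}-p_j$. It is preserved by shifting the indices and by restricting to a subinterval.

**Lemma 3.4.** *There is an integer $n_0$ such that every increasing chain has at most $n_0$ terms.*

*Proof.* Suppose that there are arbitrarily long increasing chains.

*Step 1: a recurrent chain.* The set $\mathcal C$ of chains indexed by $\mathbb Z$ is closed in the compact metrizable space $X^{\mathbb Z}$. Let $\mathcal C_n\subset\mathcal C$ consist of the chains whose restriction to $[-n,n]$ is increasing. Each label and each step is a continuous function on $\mathcal C$ with finitely many values, so $\mathcal C_n$ is closed. It is nonempty, because every finite chain extends to $\mathbb Z$. As $\mathcal C_{n+1}\subset\mathcal C_n$, the set $\mathcal C_\infty=\bigcap_n\mathcal C_n$ is compact and nonempty.

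This set consists of the chains all of whose finite pieces are increasing. It is therefore invariant under the shift and its inverse. Choose a minimal nonempty closed invariant subset $\mathcal M\subset\mathcal C_\infty$, and a chain $\xi=(\xi_j)_{j\in\mathbb Z}\in\mathcal M$.

The forward and backward limit sets of $\xi$ under the shift are nonempty, closed and invariant. Both are thus equal to $\mathcal M$, and both contain $\xi$. Reading this coordinate by coordinate, we get

$$\xi_j\in\overline{\{\xi_l:l\ge0\}}\ \cap\ \overline{\{\xi_l:l<0\}}\qquad\text{for all }j\in\mathbb Z. \tag{14}$$

*Step 2: a definable set that separates the past from the future.* Let $(s_n,q_n)$ be parameters for which the restriction of $\xi$ to $[-n,n]$ is increasing. Put $r_n=c_{i_0}(s_n,q_n+p_0)$ and

$$D_n=\{(p,i)\in X:\ c_i(s_n,q_n+p)\ge r_n\}.$$

These sets belong to a single definable family, with parameter $(s,q,r)$. For $|j|\le n$, strict monotonicity shows that $\xi_j\in D_n$ if and only if $j\ge0$. Theorem 3.2 then provides a definable set $D\subset X$ such that, for all $j\in\mathbb Z$,

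$$\xi_j\in D\iff j\ge0. \tag{15}$$

*Step 3: reduction of the dimension.* Among the definable subsets of $X$ that contain all the points $\xi_j$, choose one, $Y$, of smallest dimension. Put $Y_+=Y\cap D$ and $Y_-=Y\setminus D$. By (14) and (15), every $\xi_j$ lies in $\overline{Y_+}\cap\overline{Y_-}$. It belongs to only one of the sets $Y_\pm$, so it lies in the frontier of the other.

The definable set $\partial Y_+\cup\partial Y_-\subset X$ therefore contains all the points $\xi_j$. Its dimension is less than $\dim Y$, which contradicts the choice of $Y$. □

### 3.4. Uniform bound on the length

**Theorem 3.5.** *Let $f_s$ be given by (12), and let $\sigma,R>0$.*

*(i) There is a constant $C=C(F,\Sigma,A,\sigma,R)$ such that, for every $s\in\Sigma$, every $(\sigma,R)$-ascent sequence of $f_s$ has length at most $C$.*

*(ii) Every solution of $\dot x=\nabla f_s(x)$ has length at most $C(F,\Sigma,A,\frac12,1)$.*

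*(iii) For real trigonometric polynomials with frequencies in a given finite set $\Lambda\subset\mathbb R^N$, the constant in (i) can be chosen to depend only on $\Lambda$, $\sigma$ and $R$.*

*Proof.* (i) Let $\rho=1+R+\sqrt N$, and let $c_1,\dots,c_K$ be given by Lemma 3.3 for the ball $B$ of center $0$ and radius $\rho$. Let $n_0$ be given by Lemma 3.4 for these functions and for

$$\Gamma=\{Az\bmod\mathbb Z^m:\ z\in\mathbb Z^N,\ |z|\le2\rho\}.$$

It suffices to consider a finite ascent sequence $(x_k)$. Set $k_0=0$, and let $k_{l+1}$ be the first index for which the block $x_{k_l},\dots,x_{k_{l+1}}$ has length at least $1$. This produces $Q$ blocks, numbered $l=0,\dots,Q-1$, each of length less than $1+R$, and a remainder of length less than $1$.

Choose $z_l\in\mathbb Z^N$ with $|x_{k_l}-z_l|\le\sqrt N$, and put $p_l=Az_l\bmod\mathbb Z^m$. The $l$-th block lies in $z_l+B$, and $f_s(z_l+\cdot)=f_{s,p_l}$. By Lemma 3.3, there is a label $i_l$ such that

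$$f_s(x_{k_l})\le c_{i_l}(s,p_l)\le f_s(x_{k_{l+1}}).$$

Since $f_s$ increases strictly across each block, for $l+2\le Q-1$ we have

$$c_{i_l}(s,p_l)\le f_s(x_{k_{l+1}})<f_s(x_{k_{l+2}})\le c_{i_{l+2}}(s,p_{l+2}).$$

Moreover $|z_{l+2}-z_l|\le2\rho$, so that $p_{l+2}-p_l\in\Gamma$. The pairs $(p_l,i_l)$ with $l$ even thus form an increasing chain. Hence $Q\le2n_0$, and the length of $(x_k)$ is at most $(2n_0+1)(1+R)$.

(ii) A nonconstant solution meets no critical point, so $|\nabla f_s(x(t))|$ has a positive lower bound on each compact time interval. Sample the solution on such an interval with a small time step $h$. Both $f_s(x_{k+1})-f_s(x_k)$ and the product that multiplies $\sigma$ in (13) equal $h|\nabla f_s(x_k)|^2+O(h^2)$, uniformly in $k$. For small $h$, the samples therefore form a $(\frac12,1)$-ascent sequence. Apply (i), let $h\to0$, and then enlarge the interval.

(iii) Write $\Lambda=\{\omega_1,\dots,\omega_m\}$. Take $(Ax)_l=\omega_l\cdot x/2\pi$, $\Sigma=[-1,1]^{2m}$ and

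$$F(s,p)=\sum_{l=1}^m\big(s_l\cos2\pi p_l+s_{m+l}\sin2\pi p_l\big).$$

Every trigonometric polynomial with frequencies in $\Lambda$ is a positive multiple of some $f_s$, and Definition 3.1 is unchanged when $f$ is multiplied by a positive number. □

## 4. CONVERGENCE OF THE SCHEMES

**Theorem 4.1.** *Consider the split propagator (3) under assumption (H), and gains $\beta,\gamma\ge0$ that are not both zero. In the explicit case, assume also (9). There is a constant $C$, depending only on $N$, $\Delta T$, $\beta$, $\gamma$, $\|O\|_*$ and $\operatorname{Sp}\mu$, such that for every $\varepsilon^0\in\mathbb R^N$ the iterates (7)–(8) satisfy*

$$\sum_{k\ge0}|\varepsilon^{k+1}-\varepsilon^k|\le C. \tag{16}$$

*They converge to a critical point $\varepsilon^\infty$ of $J_{\Delta T}$, and $|\varepsilon^\infty-\varepsilon^0|\le C$.*

*Proof.* By (5) and (10), both $|\nabla J_{\Delta T}(\varepsilon^k)|$ and $|\nabla J_{\Delta T}(\varepsilon^{k+1})|$ are at most $(b+2NL)d_k$. Hence, by (10) again, $(\varepsilon^k)$ is a $(\sigma,R)$-ascent sequence of $J_{\Delta T}$ with $\sigma=a/(b+2NL)$.

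Lemma 1.1 and Theorem 3.5(iii) give (16), so the sequence converges. Since $d_k\to0$, the last inequality in (10) shows that its limit is critical. □

**Remark 4.2.** The proof only uses that $\psi_N^\varepsilon$ is obtained from $\psi_{init}$ by applying fixed unitary operators and one factor $e^{i\varepsilon_j\Delta T\mu_j}$ for each variable, where the $\mu_j$ are self-adjoint with finite spectra. It therefore covers several control fields, provided that each has its own factor in the splitting. Taking for $\mathcal H$ a space of matrices, it also covers the gate fidelity $|\operatorname{tr}(U_{target}^*U)|^2$.

Theorem 3.5 applies just as well to methods that update all the variables at once.

**Corollary 4.3.** *Let $f(x)=F(Ax)$, with $F$ real analytic on $\mathbb T^m$. Let $L_f$ be a Lipschitz constant of $\nabla f$, and let $0<h<2/L_f$. For every $x_0$, the iterates $x_{k+1}=x_k-h\nabla f(x_k)$ converge to a critical point of $f$, and their length is bounded independently of $x_0$.*

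*This holds in particular for*

$$f(x)=\langle U(x)\psi|M|U(x)\psi\rangle,\qquad U(x)=e^{-ix_NM_N}\cdots e^{-ix_1M_1},$$

*where $M,M_1,\dots,M_N$ are arbitrary Hermitian matrices.*

*Proof.* We have $f(x_k)-f(x_{k+1})\ge(1/h-L_f/2)|x_{k+1}-x_k|^2$. The gradients at $x_k$ and $x_{k+1}$ have norms at most $(1/h+L_f)|x_{k+1}-x_k|$, and the steps are at most $h\sup|\nabla f|$. Thus $(x_k)$ is an ascent sequence of $-f$, with constants independent of $x_0$, and Theorem 3.5(i) applies. The limit is critical because the steps tend to zero. The last function is a trigonometric polynomial, as in Lemma 1.1. □

These are the product-of-exponentials circuits discussed in [18]. No surjectivity assumption on $U$ is needed.

## 5. RATE OF CONVERGENCE

Lemma 2.1 alone bounds $\sum_k|\nabla J_{\Delta T}(\varepsilon^k)|^2$, and so guarantees a gradient smaller than $\tau$ within $O(\tau^{-2})$ iterations. As in [8], a bound on the length improves this count. Once convergence is known, the asymptotic rates follow from the argument of [2] and [15, Section 5].

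Recall the Łojasiewicz inequality at the limit: there are $c>0$ and $\theta\in\,]0,\frac12]$ such that, near $\varepsilon^\infty$,

$$|\nabla J_{\Delta T}(\varepsilon)|\ge c\,|J_{\Delta T}(\varepsilon)-J_{\Delta T}(\varepsilon^\infty)|^{1-\theta}. \tag{17}$$

**Theorem 5.1.** *Keep the assumptions of Theorem 4.1.*

*(i) For every initial field and every $\tau>0$, at most $bC/\tau$ iterates satisfy $|\nabla J_{\Delta T}(\varepsilon^k)|\ge\tau$.*

*(ii) If $\theta=\frac12$, then $|\varepsilon^k-\varepsilon^\infty|$ tends to zero at a geometric rate. If $\theta<\frac12$, it is $O(k^{-\theta/(1-2\theta)})$. The constants in (ii) may depend on the sequence.*

*Proof.* By (10) and (16), $\sum_k|\nabla J_{\Delta T}(\varepsilon^k)|\le bC$, which proves (i).

Put $y_k=J_{\Delta T}(\varepsilon^\infty)-J_{\Delta T}(\varepsilon^k)$. If some $y_k$ vanishes, the sequence is eventually constant. Otherwise, (10) and (17) give, for large $k$,

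$$y_k-y_{k+1}\ge\frac{ac}{b}\,d_k\,y_k^{1-\theta}\ge\frac{ac^2}{b^2}\,y_k^{2-2\theta}.$$

By concavity, the first inequality implies $y_k^\theta-y_{k+1}^\theta\ge\theta ac\,d_k/b$. Therefore $|\varepsilon^k-\varepsilon^\infty|=O(y_k^\theta)$.

If $\theta=\frac12$, the comparison of the outer terms shows that $y_k$ decays geometrically. If $\theta<\frac12$, it gives by convexity $y_{k+1}^{2\theta-1}-y_k^{2\theta-1}\ge(1-2\theta)ac^2/b^2$, so that $y_k=O(k^{-1/(1-2\theta)})$. □

## APPENDIX: THREE CASES OF DIVERGENCE

Theorem 4.1 concerns a split propagator, a dipole with finite spectrum, and discrete time. We show that none of these three restrictions can simply be dropped.

### 1. The unsplit propagator

Take $\mathcal H=\mathbb C^3$ with its canonical basis $(e_1,e_2,e_3)$, and $\Delta T=1$. Put $w=e_1+2e_2$, $u=(2e_1-e_2)/\sqrt5$, and

$$H=2\pi|e_2\rangle\langle e_2|+|w\rangle\langle e_3|+|e_3\rangle\langle w|,\qquad\mu=|e_3\rangle\langle e_3|,$$

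$$\psi_{init}=u,\qquad O=|\phi\rangle\langle\phi|,\qquad\phi=\frac1{\sqrt2}\Big(u-\frac{i}{\sqrt5}\,w\Big).$$

**Proposition A.1.** *In the state equation and in (6)–(8), replace $S(x)$ by $U(x)=e^{-i(H-x\mu)}$. For every $N$ and all gains $(\beta,\gamma)\ne(0,0)$, there is a nonempty open set of initial fields from which all the components of $\varepsilon^k$ tend to $+\infty$. This holds for the implicit and for the explicit scheme.*

*Proof.* Put $z=1/x$. By Rellich's theorem, the Hermitian matrix $zH-\mu$ has analytic eigenvalues and eigenvectors near $z=0$. Consequently $H-x\mu$ has an eigenvalue $-x-\vartheta(z)$, with $\vartheta$ analytic, and a corresponding analytic unit eigenvector $v(z)=e_3-zw+O(z^2)$.

Its other two eigenvalues are analytic in $z$ and solve $E+x=1/E+4/(E-2\pi)$. They are $z+O(z^2)$ and $2\pi+4z+O(z^2)$, with eigenvectors that tend to $e_1$ and $e_2$. Hence

$$U(x)=G(z)+e^{i(x+\vartheta(z))}|v\rangle\langle v|,\qquad G(z)=Id-|v\rangle\langle v|-izD+O(z^2),$$

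where $G$ is analytic and $D=\operatorname{diag}(1,4,0)$.

Since $u$ is orthogonal to $w$ and $e_3$, we have $\langle v|u\rangle=O(z^2)$. Thus $U(x)u=u-izDu+O(z^2)$ and $G'(0)u=-iDu$. On the plane $P=\operatorname{span}(e_1,e_2)$, both $U(x)$ and $U(x)^*$ differ from the identity by $O(z)$.

Suppose that all the field values involved in an iteration lie in $[r/2,2r]$, with $r$ large. By induction on $j$, each state has the form $\psi_j=u+u_j+O(r^{-2})$, with $u_j\in P$ and $u_j=O(r^{-1})$. Likewise each adjoint state is $\chi_j=Ou+O(r^{-1})$, where $Ou=\frac12(u-iw/\sqrt5)\in P$. For $x\in[r/2,2r]$ we then have

$$\langle v|\psi_j\rangle=O(r^{-2}),\qquad\langle\chi_{j+1}|v\rangle=O(r^{-1}),\qquad \frac{dv}{dx}=O(r^{-2}).$$

The oscillating part of $U$ therefore contributes $O(r^{-3})$ to $g'(x)$, and

$$g'(x)=-\frac2{x^2}\operatorname{Re}\langle Ou|-iDu\rangle+O(r^{-3})=\frac6{5x^2}+O(r^{-3}).$$

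The increments in (6) satisfy $|h|\le\kappa$, because $\|U'(x)\|_*\le1$. In both versions of (6) it follows that $h=3\kappa/(5x^2)+O(r^{-3})$. Hence, for all $j$,

$$(\varepsilon_j^{k+1})^3-(\varepsilon_j^k)^3=c_0+O(r^{-1}),\qquad c_0=\tfrac95(\beta+\gamma).$$

Now consider the region where $\min_j\varepsilon_j>r_0$ and $\max_j\varepsilon_j^3<4\min_j\varepsilon_j^3$. If $r_0$ is large and $\varepsilon^k$ lies in this region, the above applies with $r=\min_j\varepsilon^k_j$, and each cube increases by an amount in $[c_0/2,2c_0]$. The region is thus invariant, and every $\varepsilon_j^k$ tends to $+\infty$. □

With the splitting $H_0=H$, $V=0$, the same system is covered by Theorem 4.1.

### 2. A dipole with continuous spectrum

Let $\mathcal H=L^2(-1,1)$, let $\mu$ be multiplication by the coordinate $q$, and take $N=\Delta T=1$. With $W,W'$ as in (3), put

$$u(q)=\sqrt{3/2}\,(1-|q|),\qquad\psi_{init}=W^{-1}u,\qquad O=Id-|W'u\rangle\langle W'u|.$$

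**Proposition A.2.** *For these data, the explicit scheme with $\gamma=0$ and any $\beta>0$ satisfies $\varepsilon^k\to+\infty$ whenever $\varepsilon^0>3$.*

*Proof.* We have $J_{\Delta T}=1-\varphi^2$, where

$$\varphi(x)=\int_{-1}^1e^{ixq}u(q)^2dq=\frac{6(x-\sin x)}{x^3},\qquad\varphi'(x)=-\frac{6(2x+x\cos x-3\sin x)}{x^4}.$$

Thus $J_{\Delta T}'>0$ on $]3,+\infty[$. The scheme is $\varepsilon^{k+1}=\varepsilon^k+\frac\beta2J_{\Delta T}'(\varepsilon^k)$. This sequence increases, and a finite limit would be a zero of $J_{\Delta T}'$. □

### 3. Continuous time

Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices. Take $H_0+V=\sigma_z$, $\mu=\sigma_x$, $\psi_{init}=(e_1+e_2)/\sqrt2$, $O=|e_1\rangle\langle e_1|$ and $0<T<\pi/4$.

**Proposition A.3.** *For these data, scheme (2) with $\alpha=\gamma=0$ and $\beta>0$ satisfies $\|\varepsilon^k\|_{L^2}\to\infty$ for every $\varepsilon^0\in L^2(0,T)$.*

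*Proof.* Differentiating $\operatorname{Re}\langle\chi^k|\psi^{k+1}\rangle$ in time and using $O\ge0$ shows that the cost increases by at least $\frac2\beta\|\varepsilon^{k+1}-\varepsilon^k\|_{L^2}^2$ at each iteration. Hence $\varepsilon^{k+1}-\varepsilon^k\to0$ in $L^2$.

Suppose that a subsequence is bounded. After extraction it converges weakly to a field $\varepsilon$. By the Arzelà–Ascoli theorem, the corresponding $\psi^{k+1}$ and $\chi^k$ converge uniformly to the state $\psi$ and the adjoint state $\chi$ of $\varepsilon$. By (2), $\operatorname{Im}\langle\chi|\sigma_x|\psi\rangle$ vanishes identically. So does its derivative, which is $-2\operatorname{Im}\langle\chi|\sigma_y|\psi\rangle$.

At time $T$, these two identities say that the components of $\psi(T)$ satisfy $\overline{\psi_1}\psi_2=0$. The function $s(t)=\langle\psi|\sigma_x|\psi\rangle$ therefore vanishes at $T$. On the other hand, $s(0)=1$ and $|s'|=2|\langle\psi|\sigma_y|\psi\rangle|\le2\sqrt{1-s^2}$. This gives $s(T)\ge\cos2T>0$, a contradiction. □
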